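\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[A capacity criterion for linear response in $\T^d$]{Linear and optimal response in $\T^d$, uniformly in an incompressible drift: a capacity criterion, sharp for $d\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

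\begin{abstract}
We consider stochastic differential equations on the flat torus $\T^d$ with additive noise. The drift is the sum of an arbitrary divergence-free field in $L^2$ and a second, possibly singular, field. Del Sarto, Flandoli, Galatolo, Jain and Ni proved linear response when the drift and its perturbation are bounded. We replace $L^\infty$ by the space $\cZ$ of fields for which the capacity ratios in Maz'ya's form-boundedness criterion have bounded Ces\`aro means. For $d\ge3$ this space contains supercritical fields. If the singular part of the second field is small enough, we expand the invariant density to any prescribed order in a perturbation from $\cZ$, with constants independent of the divergence-free field and of the dimension.

For $d\ge3$ the space $\cZ$ is optimal for a statement that is uniform in the divergence-free field. If a weight is not in $\cZ$, then arbitrarily small multiples of perturbations dominated by it, together with suitable smooth divergence-free drifts, concentrate the invariant measure near any given point. For $d\ge 3$ we also find the exact integrability threshold for linear response, and we solve the optimal response problem, infinitesimally and at small finite amplitude, down to the critical Sobolev space $H^{d/2-1}$.
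\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A stochastic system has \emph{linear response} when its stationary averages are differentiable with respect to a perturbation of the dynamics. General frameworks for proving this property are given in \cite{HM,GG}, and diffusions are treated in \cite{AJLR,BSV,KLP}; see also \cite{Bir} for recent non-asymptotic sensitivity bounds. Once the derivative is known to be a continuous linear function of the perturbation, one can look for the admissible perturbation with the greatest effect on an observable. This is the \emph{optimal response problem} \cite{AFG,FGP}.

Our starting point is the work of Del Sarto, Flandoli, Galatolo, Jain and Ni \cite{DFGJN} on stochastic differential equations (SDEs) on $\T^d$ with additive noise and drift $b+\delta\eta$. Their Theorem~1 says that, for $b\in L^\infty$, the response of an $L^2$ observable exists and is a continuous linear functional of $\eta\in L^\infty$. From it they solve the optimal response problem in Hilbert spaces embedded in $L^\infty$, such as $H^s$ with $s>d/2$. Their constants depend on $d$ and on $\|b\|_\infty$.

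We ask how large the perturbation can be. We write $b=v+\beta$ with $\dv v=0$, and look for a theorem whose constants do not depend on $v$. For $d\ge3$ this question has an exact answer. The admissible fields form a space $\cZ$, defined by an averaged capacity condition. On $\cZ$ the response exists, with a quadratic remainder, and outside $\cZ$ even continuity fails to be uniform in $v$. If only the distribution function of $|\eta|$ is prescribed, the resulting condition is sharp already for $b=0$. For bounded fields we recover \cite[Theorem~1]{DFGJN}, with expansions of every order and with constants that do not depend on $d$.

The drifts considered here need not have bounded invariant densities, and the kernel estimates of \cite{DFGJN} are not available. We work instead with the stationary Fokker--Planck equation, and estimate the capacity of the level sets of its solutions. The converse takes more work. Using a minimax argument, we show that incompressible stirring can force the density to be a function of a prescribed Lipschitz function $u$, even if the level sets of $u$ are disconnected. We then build $u$, partly at random, so that each capacity scale of the perturbation multiplies the density by the factor allowed by the upper bound, up to a constant in the exponent.

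The closest work on singular drifts concerns solvability of the SDE in scaling-critical classes: weak $L^d$, Morrey classes, and form-bounded or weakly form-bounded fields; see the survey \cite{Kin}. Form-boundedness is characterised by Maz'ya's capacity criterion \cite{Maz}, and our condition is a Ces\`aro average of that criterion. We know of no earlier linear response theorem for general supercritical perturbations, and of no earlier necessary and sufficient condition on their size.

Several of our tools are borrowed. The level-set iteration is of De Giorgi--Stampacchia type, and logarithmic estimates for non-coercive equations appear in \cite{Dro}. The treatment of divergence-free drifts in $L^2$ follows \cite{Zhi}, and bounds independent of an incompressible flow are proved in \cite{BKNR}. Logarithmic Sobolev inequalities were used for invariant densities in infinite dimensions in \cite{Hino}. Averaging by a strong flow is classical \cite{FW,BHN}, and thin fibres were used to create non-local couplings in dimension three in \cite{CS}. The Fourier argument in Lemma~\ref{lem:spread} is the usual one for occupation densities \cite{GH}. The rearrangement condition of Theorem~\ref{thm:ri} is familiar from optimal Sobolev embeddings \cite{EKP}, with $\exp L$ as the target space.

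Section~\ref{sec:main} contains the statements. Section~\ref{sec:FP} develops the estimates for the stationary equation, and Section~\ref{sec:response} deduces linear response. Optimal response is treated in Section~\ref{sec:optimal} and sharpness in Section~\ref{sec:examples}. Appendix~\ref{app} proves the two technical results on which the main counterexample rests.

\subsection*{Notation}
The torus $\T^d=\R^d/\Z^d$ carries the Lebesgue probability measure, written $|E|$ on sets. Integrals without a domain are over $\T^d$. We write $\|\cdot\|_p$ for the $L^p$ norm, taken of the Euclidean length in the case of vector fields, and $p'$ for the conjugate exponent. We set $\|\varphi\|_{H^1}^2=\|\varphi\|_2^2+\|\nabla\varphi\|_2^2$ and $\|\varphi\|_{L^p\cap H^1}=\|\varphi\|_p+\|\varphi\|_{H^1}$. Balls are denoted by $B(x,r)$, and $B_r=B(0,r)$. The decreasing rearrangement of $|w|$ is $w^*$, and $u_\#\omega$ is the image of a measure $\omega$ under a map $u$. The capacity of a measurable set is
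\[
\cp(E):=\inf\{\|\varphi\|_{H^1}^2:\ \varphi\in H^1(\T^d),\ \varphi\ge1\text{ a.e. on }E\}.
\]
It is monotone, subadditive and translation invariant, and $|E|\le\cp(E)\le1$. For $d\ge3$ the Sobolev inequality gives
\begin{equation}\label{eq:isocap}
|E|^{1-2/d}\le C_d\cp(E).
\end{equation}

\section{Main results}\label{sec:main}

We consider the SDE
\begin{equation}\label{eq:SDE}
dX_t=b(X_t)\,dt+dW_t,\qquad b=v+\beta,\qquad v,\beta\in L^2(\T^d;\R^d),\quad \dv v=0,
\end{equation}
and, for $F\in L^2(\T^d;\R^d)$, the stationary equation
\begin{equation}\label{eq:FP}
\tfrac12\Delta g-\dv(bg)=\dv F .
\end{equation}
An \emph{invariant density} is a probability density $g$ with $bg\in L^1$ which solves \eqref{eq:FP} with $F=0$ in the sense of distributions. A distributional solution of \eqref{eq:FP} has \emph{finite energy} if $g\in H^1$ and $\beta g\in L^2$. For bounded $b$ and $v=0$, the invariant density of \cite{DFGJN} has finite energy.

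For a measurable function or vector field $\eta$ and an integer $k\ge0$, put
\[
\alpha_k(\eta):=2^{k/2}\sup\{\|\eta\|_{L^2(E)}:\ \cp(E)\le2^{-k}\},
\]
so that $\alpha_0(\eta)=\|\eta\|_2$. Define
\[
\|\eta\|_{\cZ}:=\sup_{N\ge1}\frac1N\sum_{k=0}^{N-1}\alpha_k(\eta),\qquad
\tau(\eta):=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\alpha_k(\eta),
\]
and let $\cZ$ be the normed space on which $\|\cdot\|_\cZ$ is finite. If $\eta$ is form-bounded, that is, $\|\eta\varphi\|_2\le K\|\varphi\|_{H^1}$ for all $\varphi$, then $\alpha_k(\eta)\le K$ for all $k$, and so $\eta\in\cZ$. If $d\ge3$, then \eqref{eq:isocap} and H\"older's inequality show that $L^d\hookrightarrow\cZ$ and that $\tau=0$ on $L^d$.

\begin{theorem}[Bounded linear response operator on $\cZ$]\label{thm:main}
Let $d\ge1$, $2\le p<\infty$, $n\ge1$, and $\kappa:=1/(48p(n+2))$. Let $b=v+\beta$ be as in \eqref{eq:SDE}, and suppose that for some $M\ge0$
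\begin{equation}\label{eq:H}
\sum_{k=0}^{N-1}\alpha_k(\beta)\le\kappa N+M\qquad\text{for all }N\ge1 .
\end{equation}
There is a constant $C$, depending only on $p$, $n$ and $M$, with the following properties.
\begin{enumerate}
\item[(i)] If $\|\eta\|_\cZ\le\kappa$, the drift $v+(\beta+\eta)$ has exactly one invariant density $f_{b+\eta}$ of finite energy. It is the $L^2$ limit of the invariant densities of the mollified drifts.
\item[(ii)] Let $\eta\in\cZ$ and $g_0:=f_b$. The equations
\[
\tfrac12\Delta g_j-\dv(bg_j)=\dv(\eta g_{j-1}),\qquad\int g_j=0,\qquad 1\le j\le n,
\]
have unique solutions of finite energy, and $\|g_j\|_{L^p\cap H^1}\le C\|\eta\|_\cZ^j$. If $\|\eta\|_\cZ\le\kappa$, then
\[
\Big\|f_{b+\eta}-\sum_{j=0}^ng_j\Big\|_{L^p\cap H^1}\le C\|\eta\|_\cZ^{n+1}.
\]
\item[(iii)] For all $\phi\in L^{p'}(\T^d)$ and $\eta\in\cZ$ the response
\[
R(\phi,\eta):=\lim_{\delta\to0}\frac{\int\phi f_{b+\delta\eta}-\int\phi f_b}{\delta}
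\]
exists and equals $\int\phi g_1$. It is linear in $\eta$, and $|R(\phi,\eta)|\le C\|\phi\|_{p'}\|\eta\|_\cZ$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:H} holds for some $M$ whenever $\tau(\beta)<\kappa$. For bounded $\beta$ it holds with $M=4\|\beta\|_\infty^2/\kappa$, and $\|\eta\|_\cZ\le\|\eta\|_\infty$; see Lemma~\ref{lem:basic}. Thus the case $v=0$, $p=2$, $n=1$ gives the existence and continuity of the response in \cite[Theorem~1]{DFGJN}, with a constant that depends on $\|b\|_\infty$ alone. The resolvent formula given there is another expression for the same derivative.

The second result is the converse. Note that $f_v=1$ when $\dv v=0$.

\begin{theorem}[Necessity of the capacity condition]\label{thm:converse}
Let $d\ge3$ and let $w\colon\T^d\to[0,\infty)$ be measurable, with $\|w\|_\cZ=\infty$. Then, for every $\delta>0$ and every continuous $\phi$,
\[
\sup_{v,\eta}\int\phi\,f_{v+\delta\eta}=\max_{\T^d}\phi ,
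\]
where $v$ ranges over the smooth divergence-free fields and $\eta$ over the bounded fields with $|\eta|\le w$.
\end{theorem}

For $d\ge3$ and $v,\eta$ in these classes, the following three statements are therefore equivalent:
\begin{itemize}
\item $w\in\cZ$;
\item $\int\phi f_{v+\delta\eta}=\int\phi+\delta R(\phi,\eta)+O(\delta^2)$ uniformly in $v$ and $\eta$, for every $\phi\in L^2$;
\item $\int\phi f_{v+\delta\eta}\to\int\phi$ as $\delta\to0$, uniformly in $v$ and $\eta$, for every continuous $\phi$.
\end{itemize}
Uniformity in $v$ is part of this equivalence. For one pair $(b,\eta)$ the condition $\eta\in\cZ$ is not necessary, as one sees from $b=0$ and $\eta=\nabla V$ with $V\in W^{1,1}\cap L^\infty$. For conditions on the distribution of $|\eta|$, on the other hand, sharpness needs no stirring. Put
\[
\|w\|_*:=\sup_{0<t<1}\frac1{\log(e/t)}\int_t^1s^{\frac1d-1}w^*(s)\,ds .
\]

\begin{theorem}[The integrability threshold]\label{thm:ri}
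Let $d\ge3$.
\begin{enumerate}
\item[(i)] One has $\|\eta\|_\cZ\le C_d\|\eta\|_*$. Hence Theorem~\ref{thm:main} applies to every perturbation with $\|\eta\|_*<\infty$.
\item[(ii)] If $w$ is finite a.e.\ and $\|w\|_*=\infty$, there is a field $\eta$ with $\eta^*\le w^*$ such that, for every $\delta>0$, the drift $\delta\eta$ has no invariant density.
\end{enumerate}
In particular, the condition $\int|\eta|^d\log^{-a}(e+|\eta|)<\infty$ guarantees linear response at $b=0$ if and only if $a\le1$.
\end{theorem}

The last theorem extends \cite[Theorems~2 and~3]{DFGJN}. It also shows that the infinitesimal optimiser approximates the solution of the problem at finite amplitude.

\begin{theorem}[Optimal perturbations]\label{thm:opt}
Let $b=v+\beta$ be as in \eqref{eq:SDE} with $\tau(\beta)<1/288$, let $\phi\in L^2$, and let $\cH\hookrightarrow\cZ$ be a Hilbert space of vector fields. Let $\rho\in\cH$ be the Riesz representative of $R(\phi,\cdot)$.
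\begin{enumerate}
\item[(i)] The functional $R(\phi,\cdot)$ has a maximiser on every non-empty closed bounded convex set $P\subset\cH$. The maximiser is unique if $P$ is strictly convex and $R(\phi,\cdot)$ is not constant on $P$. If $\rho\ne0$, the maximiser on the unit ball is $\eta_{\rm opt}=\rho/\|\rho\|_\cH$.
\item[(ii)] If $\rho\ne0$ and $\delta>0$ is small, then $\eta\mapsto\int\phi f_{b+\delta\eta}$ has a unique maximiser $\eta_\delta$ on the closed unit ball of $\cH$, and $\|\eta_\delta-\eta_{\rm opt}\|_\cH=O(\delta)$.
\item[(iii)] Let $d\ge3$. One may take $\cH=H^s(\T^d;\R^d)$ for every $s\ge d/2-1$. If $0\le s<d/2-1$ and $\phi$ is continuous, then for every $\delta>0$ the supremum of $\int\phi f_{\delta\eta}$ over smooth $\eta$ with $\|\eta\|_{H^s}\le1$ equals $\max\phi$.
\end{enumerate}
\end{theorem}

As in \cite{AFG,DFGJN}, strict convexity means that the open segment between two distinct points of $P$ lies in the relative interior of $P$.

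\section{The stationary Fokker--Planck equation on \texorpdfstring{$\T^d$}{Td}}\label{sec:FP}

No constant in this section or the next depends on $d$ or on $v$.

\subsection{Preliminaries}
We measure solutions by the quantities
\[
[g]_\theta:=\sup_{t>0}\ t\,\cp\{|g|>t\}^\theta,\qquad\theta>0,
\]
which are non-increasing in $\theta$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $p\ge1$ and $p\theta\le\frac12$, then $\|g\|_p\le2[g]_\theta$.
\item[(ii)] If $\varphi\in H^1$ and $|\{\varphi\ne0\}|\le\frac12$, then $\|\varphi\|_{H^1}^2\le2\|\nabla\varphi\|_2^2$.
\item[(iii)] If $\beta$ is bounded, then $\|\beta\|_\cZ\le\|\beta\|_\infty$ and, for every $\kappa>0$,
\[
\sum_{k<N}\alpha_k(\beta)\le4\|\beta\|_\infty\sqrt N\le\kappa N+4\|\beta\|_\infty^2/\kappa .
\]
\item[(iv)] If $0<\theta\le\frac14$, then $\alpha_k(\eta g)\le C(k+1)2^{\theta k}\|\eta\|_\cZ[g]_\theta$, with $C$ absolute.
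\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $[g]_\theta=1$, then $|\{|g|>t\}|\le\min(1,t^{-2p})$, and so $\int|g|^p\le2$.

(ii) By the Cauchy--Schwarz inequality, $(\int\varphi)^2\le\frac12\|\varphi\|_2^2$. The Poincar\'e inequality then gives $\frac12\|\varphi\|_2^2\le(2\pi)^{-2}\|\nabla\varphi\|_2^2$.

(iii) The first claim follows from $|E|\le\cp(E)$. For the second we use the logarithmic Sobolev inequality
\[
\mathrm{Ent}(\varphi^2):=\int\varphi^2\log\frac{\varphi^2}{\|\varphi\|_2^2}\le\frac1{2\pi^2}\|\nabla\varphi\|_2^2 ,
\]
which holds on the circle \cite{Wei} and hence, by tensorisation, on $\T^d$. Combine it with the entropy inequality $\int\varphi^2h\le\mathrm{Ent}(\varphi^2)+\|\varphi\|_2^2\log\int e^h$ for $h=\one_E\log(1/|E|)$. Since $\int e^h\le2$, this gives $|E|\log(1/|E|)\le\cp(E)$. If $\cp(E)\le2^{-k}$ with $k\ge1$, it follows that $|E|\le2^{-k}/(k\log2)$. Thus $\alpha_k(\beta)\le\|\beta\|_\infty(k\log2)^{-1/2}$, and we sum over $k$.

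(iv) Let $[g]_\theta=1$, so that $\cp\{|g|>2^{\theta j}\}\le2^{-j}$. A set $E$ with $\cp(E)\le2^{-k}$ is covered by $E\cap\{|g|\le2^{\theta(k+1)}\}$ and the sets $\{2^{\theta j}<|g|\le2^{\theta(j+1)}\}$, $j>k$. Since $\alpha_j(\eta)\le(j+1)\|\eta\|_\cZ$,
\[
\|\eta g\|_{L^2(E)}\le\sum_{j\ge k}2^{\theta(j+1)}2^{-j/2}\alpha_j(\eta)\le C(k+1)2^{(\theta-1/2)k}\|\eta\|_\cZ.\qedhere
\]
\end{proof}

\subsection{Capacity of level sets}
The divergence-free field drops out of the following estimate.

\begin{lemma}[Level-set inequality]\label{lem:level}
Let $g$ be a solution of \eqref{eq:FP} of finite energy. Then $\|\nabla g\|_2\le2\|\beta g+F\|_2$. If $t,h>0$ and $E:=\{g>t\}$ satisfies $|E|\le\frac12$, then
\begin{equation}\label{eq:level}
h\,\cp\{g>te^h\}^{1/2}\le\big\|\log\max(1,g/t)\big\|_{H^1}\le2\sqrt2\,\Big(\|\beta\|_{L^2(E)}+\frac{\|F\|_{L^2(E)}}t\Big).
\end{equation}
If $F=0$, then $g\ge0$ a.e.\ or $g\le0$ a.e. In particular, \eqref{eq:FP} has at most one solution of finite energy with a given mean.
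\end{lemma}

\begin{proof}
We have $\int v\cdot\nabla\psi=0$ for all $\psi\in H^1$. Hence, for smooth $\varphi$,
\[
\int\big(\tfrac12\nabla g-\beta g-F\big)\cdot\nabla\varphi+\int\varphi\,v\cdot\nabla g=0 .
\]
As $v\cdot\nabla g\in L^1$, mollification extends this identity to $\varphi\in H^1\cap L^\infty$. Take $\varphi=\Theta(g)$, where $\Theta$ is bounded, non-decreasing, Lipschitz and piecewise $C^1$. The last integral vanishes, because $\Theta(g)\nabla g$ is the gradient of an $H^1$ function. The Cauchy--Schwarz inequality gives
\[
\int\Theta'(g)|\nabla g|^2\le4\int\Theta'(g)|\beta g+F|^2 .
\]
The choice $\Theta'=\one_{(-t,t)}$ with $t\to\infty$ proves the first claim. The choice $\Theta'(s)=s^{-2}\one_{\{s>t\}}$ and Lemma~\ref{lem:basic}(ii) give the second inequality in \eqref{eq:level}. The first inequality follows from the definition of capacity.

Let $F=0$. After a change of sign, $|\{g>0\}|\le\frac12$. Fix $s>0$ and let $t\to0$ in \eqref{eq:level}, with $te^h=s$. We obtain $\cp\{g>s\}=0$, so $g\le0$ a.e. Uniqueness follows by applying this to the difference of two solutions.
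\end{proof}

Iterating \eqref{eq:level}, we solve \eqref{eq:FP} with a small loss of integrability.

\begin{proposition}[Solvability with loss]\label{prop:solve}
Let $\eps>0$ and $\theta\ge0$, with $\theta+\eps\le\frac14$. Suppose that, for all $N\ge1$ and $k\ge0$,
\[
\sum_{j<N}\alpha_j(\beta)\le\frac{\eps N}{12}+M,\qquad\alpha_k(F)\le K(k+1)2^{\theta k},
\]
and let $|a|\le K$. Then \eqref{eq:FP} has a unique solution $g$ of finite energy with $\int g=a$, and
\begin{equation}\label{eq:apriori}
[g]_{\theta+\eps}+\|\beta g\|_2+\|g\|_{H^1}\le C(\eps,M)K .
\end{equation}
Moreover, $g$ is the $L^2$ limit of the solutions with mollified $v$, $\beta$ and $F$.
\end{proposition}

\begin{proof}
By linearity we may take $K=1$. Uniqueness is in Lemma~\ref{lem:level}. In the first two steps, $g$ is any solution of finite energy with mean $a$.

\emph{Step 1: if $t_0\ge1$ and $|\{g>t_0\}|\le\frac12$, then $[g_+]_{\theta+\eps}\le Ct_0$.} Define
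\[
t_{k+1}:=2^{\theta+\eps/2}\,t_k\exp\big(4\alpha_k(\beta)+4\alpha_k(F)/t_k\big).
\]
We claim that $\cp\{g>t_k\}\le2^{-k}$. This is clear for $k=0$. If it holds for $k$, then \eqref{eq:level} with $t=t_k$ and $h=\log(t_{k+1}/t_k)$ gives
\[
\cp\{g>t_{k+1}\}^{1/2}\le\frac{2\sqrt2}{h}\,2^{-k/2}\big(\alpha_k(\beta)+\alpha_k(F)/t_k\big)\le2^{-(k+1)/2}.
\]
Since $t_k\ge2^{(\theta+\eps/2)k}$, the sum $\sum_k\alpha_k(F)/t_k$ is bounded in terms of $\eps$. Since $e^{1/3}\le2^{1/2}$, the hypothesis on $\beta$ now gives $t_k\le Ct_02^{(\theta+\eps)k}$. This proves the step.

\emph{Step 2: proof of \eqref{eq:apriori}.} After a change of sign, $|\{g>1\}|\le\frac12$. Step~1 bounds $[g_+]_{\theta+\eps}$, and hence $\|g_+\|_1$. As $|a|\le1$, it follows that $\|g\|_1\le C$. We can therefore apply Step~1 to $-g$ with $t_0=1+2\|g\|_1$, which bounds $[g]_{\theta+\eps}$. Lemma~\ref{lem:basic}(iv) with $k=0$ bounds $\|\beta g\|_2$, because $\|\beta\|_\cZ\le1+M$. Lemmas~\ref{lem:basic}(i) and~\ref{lem:level} then bound $\|g\|_{H^1}$.

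\emph{Step 3: existence.} Let $v_j,\beta_j,F_j$ be convolutions of $v,\beta,F$ with a smooth non-negative approximate identity, and let $b_j=v_j+\beta_j$. By Minkowski's inequality and translation invariance, convolution does not increase $\alpha_k$. The map
\[
g\mapsto\Big(\tfrac12\Delta g-\dv(b_jg),\ \int g\Big),
\]
from $H^1$ to the product of the zero-mean subspace of $H^{-1}$ with $\R$, is a compact perturbation of an isomorphism. It is injective by Lemma~\ref{lem:level}, and hence bijective. The solutions $g^{(j)}$ of the mollified problems satisfy \eqref{eq:apriori}. Along a subsequence they converge to some $g\in H^1$, in $L^2$ and almost everywhere. Then $b_jg^{(j)}\to bg$ in $L^1$, and $\beta g\in L^2$ by Fatou's lemma. So $g$ is a solution of finite energy, and by uniqueness the whole sequence converges.
\end{proof}

\begin{remark}
For $F=0$ and $a=1$, the solution is the marginal density of a stationary weak solution of \eqref{eq:SDE}. Indeed, let $X^j$ be the stationary diffusion with drift $b_j$. For every continuous field $c$,
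\[
\mathbb E\int_0^t|b_j-c|(X^j_s)\,ds\le Ct\|b_j-c\|_2 .
\]
Taking $c$ close to $b$ in $L^2$ shows that the laws of the $X^j$ are tight and that every limit solves \eqref{eq:SDE}. We do not assert that the SDE can be solved from every initial point.
\end{remark}

\section{Perturbations and linear response}\label{sec:response}

Because of the loss in Proposition~\ref{prop:solve}, we do not sum a Neumann series. We stop after finitely many terms and control the remainder by the a priori bound for the perturbed density.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps:=24\kappa$, so that $(n+2)\eps=1/(2p)\le\frac14$. If $\|\eta\|_\cZ\le\kappa$, both $\beta$ and $\beta+\eta$ satisfy the hypothesis of Proposition~\ref{prop:solve}. Apply it with $F=0$, $\theta=0$ and $a=1$. The solution is non-negative by Lemma~\ref{lem:level}. This proves (i), together with
\[
[f_b]_\eps+[f_{b+\eta}]_\eps\le C .
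\]

Let now $\eta\in\cZ$ and $[g]_\theta<\infty$, with $0<\theta\le\frac14-\eps$. Denote by $\cS_\eta g$ the zero-mean solution of finite energy of \eqref{eq:FP} with $F=\eta g$. By Lemma~\ref{lem:basic}(iv) and Proposition~\ref{prop:solve}, it exists, it is bilinear in $(\eta,g)$, and
\begin{equation}\label{eq:S}
[\cS_\eta g]_{\theta+\eps}+\|\cS_\eta g\|_{H^1}\le C\|\eta\|_\cZ[g]_\theta .
\end{equation}
We have $g_j=\cS_\eta^jf_b$, so the bounds on $g_j$ follow from \eqref{eq:S} and Lemma~\ref{lem:basic}(i).

Suppose that $\|\eta\|_\cZ\le\kappa$. Both $\beta f_{b+\eta}$ and $\eta f_{b+\eta}$ lie in $L^2$, by Lemma~\ref{lem:basic}(iv). Subtracting the two stationary equations and using uniqueness, we get $f_{b+\eta}=f_b+\cS_\eta f_{b+\eta}$. By iteration,
\[
f_{b+\eta}-\sum_{j=0}^ng_j=\cS_\eta^{\,n+1}f_{b+\eta}.
\]
Apply \eqref{eq:S} with $\theta=\eps,2\eps,\dots,(n+1)\eps$, and then Lemma~\ref{lem:basic}(i). This proves (ii). Part (iii) follows on replacing $\eta$ by $\delta\eta$ and integrating against $\phi$.
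\end{proof}

\section{Optimal response}\label{sec:optimal}

Part (i) below is the argument of \cite{AFG,DFGJN}, applied to the larger space on which the response is now known to be continuous. Part (ii) uses the quadratic remainder.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We use Theorem~\ref{thm:main} with $p=2$ and $n=1$, for which $\kappa=1/288$. In (i) and (ii), norms and inner products are those of $\cH$.

(i) The functional is weakly continuous and $P$ is weakly compact, so a maximiser exists. The midpoint of two distinct maximisers would be a maximiser in the relative interior of $P$, which forces the functional to be constant on $P$. The formula on the unit ball follows from the Cauchy--Schwarz inequality.

(ii) Put $J(\eta):=\int\phi f_{b+\eta}$. Since $\tau(\beta)<\kappa$, the fields $\beta+\eta$ satisfy \eqref{eq:H} with a common $M$ for all small $\eta\in\cH$. Hence, for small $\eta$ and $\zeta$,
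\begin{equation}\label{eq:taylor}
|J(\eta+\zeta)-J(\eta)-\langle\nabla J(\eta),\zeta\rangle|\le C\|\zeta\|^2,\qquad\nabla J(0)=\rho .
\end{equation}
Expanding $J(\eta+\zeta+\zeta')$ about $\eta$ and about $\eta+\zeta$, with $\|\zeta'\|=\|\zeta\|$, shows that $\nabla J$ is Lipschitz near $0$. For small $\delta$ the map $\eta\mapsto\nabla J(\delta\eta)/\|\nabla J(\delta\eta)\|$ is therefore a contraction of the closed unit ball, with values within $O(\delta)$ of $\eta_{\rm opt}$. Let $\eta_\delta$ be its fixed point. If $\|\eta\|\le1$, then $\langle\eta_\delta,\eta-\eta_\delta\rangle\le-\frac12\|\eta-\eta_\delta\|^2$, and \eqref{eq:taylor} gives
\[
J(\delta\eta)-J(\delta\eta_\delta)\le-\delta\big(\tfrac12\|\nabla J(\delta\eta_\delta)\|-C\delta\big)\|\eta-\eta_\delta\|^2 .
\]
The bracket is positive for small $\delta$, so $\eta_\delta$ is the unique maximiser.

(iii) For $s\ge d/2-1$ we have $H^s\hookrightarrow L^d\hookrightarrow\cZ$. Let $0\le s<d/2-1$, and let $x_0$ be a maximum point of $\phi$. Take $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball, and put $V_r(x)=d\log(1/r)\chi((x-x_0)/r)$. As $r\to0$,
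\[
\|\nabla V_r\|_{H^s}\le Cr^{d/2-1-s}\log(1/r)\to0 .
\]
The invariant density of the drift $\nabla V_r$ is proportional to $e^{2V_r}$. This function equals $1$ outside $B(x_0,Cr)$ and has integral at least $cr^{-d}$. The invariant measures thus converge to the Dirac mass at $x_0$.
\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

From now on $d\ge3$, unless stated otherwise, and constants may depend on $d$.

\subsection{Conditions on the distribution of the perturbation}

\begin{proof}[Proof of Theorem~\ref{thm:ri}]
(i) Put $\sigma=1-2/d$ and $\gamma_j=2^{-j/d}\eta^*(2^{-j})$ for $j\ge1$. Since $\eta^*$ is non-increasing, $\sum_{j\le N}\gamma_j\le CN\|\eta\|_*$. If $|E|\le2^{-i}$, then
\[
\|\eta\|_{L^2(E)}\le\sum_{j>i}2^{-j/2}\eta^*(2^{-j})=\sum_{j>i}2^{-\sigma j/2}\gamma_j .
\]
By \eqref{eq:isocap}, $\alpha_k(\eta)\le\sum_{j:\,\sigma j\ge k-C}2^{(k-\sigma j)/2}\gamma_j$. Therefore
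\[
\sum_{k<N}\alpha_k(\eta)\le C\sum_{j\ge1}\min\big(1,2^{(N-\sigma j)/2}\big)\gamma_j\le CN\|\eta\|_* .
\]

(ii) Let $V(r)=\int_r^{1/4}w^*(|B_s|)\,ds$ for $0<r<\frac14$. Put $\eta(x)=V'(|x|)x/|x|$ on $B_{1/4}$ and $\eta=0$ elsewhere. Then $\eta^*\le w^*$. The assumption means that $V(r)/\log(1/r)$ is unbounded as $r\to0$. So, for every $\delta>0$,
\[
\int_{B_{1/4}}e^{2\delta V(|x|)}dx\ge\sup_r|B_r|e^{2\delta V(r)}=\infty .
\]
Suppose that $f$ is an invariant density for $\delta\eta$, with spherical means $\bar f(r)$. Test the equation with $\int_{|x|}^\infty\chi(r)r^{1-d}dr$, where $\chi\in C_c^\infty(0,\frac14)$. This gives $\bar f'=2\delta V'\bar f$ on $(0,\frac14)$, so $\bar f=ce^{2\delta V}$. Integrability forces $c=0$. Then $f=0$ on $B_{1/4}$, so $\eta f=0$, and $f$ is harmonic on $\T^d$. Hence $f=0$, a contradiction.

For the last assertion, write $\ell(s)=\log(e/s)$. If $\int|\eta|^d/\log(e+|\eta|)<\infty$, then $\eta^*(s)\le C/s$, and hence $\int_0^1(\eta^*)^d\ell^{-1}ds<\infty$. H\"older's inequality yields
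\[
\int_t^1s^{\frac1d-1}\eta^*\,ds\le C\Big(\int_t^1\ell^{\frac1{d-1}}\frac{ds}s\Big)^{\frac{d-1}d}\le C\ell(t).
\]
If $a>1$, apply (ii) to $w^*=s^{-1/d}\ell^\gamma$ with $0<\gamma<(a-1)/d$.
\end{proof}

\begin{remark}
Let $r_j=2^{-2^j}$ and $w=\sum_{j\ge2}2^jr_j^{-1}\one_{B_{r_j}}$. Then $\int_t^1s^{1/d-1}w^*ds\le C\sum_{j:\,|B_{r_j}|>t}2^j\le C\log(e/t)$, so $w\in\cZ$. However, $r^{1-d}\int_{B_r}w$ is unbounded as $r\to0$. This quantity is bounded in each of the scaling-critical classes mentioned in the introduction, so $w$ lies in none of them.
\end{remark}

\begin{remark}
Some smallness is needed in \eqref{eq:H}. The field $\beta=-c\,x|x|^{-2}\one_{B_{1/4}}$ lies in $\cZ$, and the proof of Theorem~\ref{thm:ri}(ii) shows that it has no invariant density when $2c\ge d$.
\end{remark}

\subsection{Concentration by stirring}
The proof of Theorem~\ref{thm:converse} uses two results, which are proved in Appendix~\ref{app}. The first reduces the problem to one dimension. For a Lipschitz function $u$ and a bounded field $\eta$, the coarea formula defines integrable functions $A$ and $\Pi$ on $\R$ by
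\begin{equation}\label{eq:API}
A(t)\,dt=u_\#\big(|\nabla u|^2dx\big),\qquad\Pi(t)\,dt=u_\#\big(\eta\cdot\nabla u\,dx\big).
\end{equation}

\begin{proposition}[Averaging over level sets]\label{prop:avg}
Let $d\ge3$, let $\eta$ be bounded, and let $u\colon\T^d\to[0,T]$ be Lipschitz. Suppose that $u(x)=h(|x-\bar x|)$ on some annulus $0<r_1\le|x-\bar x|\le r_2<\frac12$, where $h\colon[r_1,r_2]\to[0,T]$ is a bi-Lipschitz bijection. Put $G(t)=\exp\big(2\int_0^t\Pi/A\big)$. Then, for every continuous $\phi$,
\[
\sup_v\int\phi f_{v+\eta}\ge\frac{\int\phi\,G(u)}{\int G(u)},
\]
where $v$ ranges over the smooth divergence-free fields.
\end{proposition}

To make $\int\Pi/A$ large, the perturbation must act on a set of levels of substantial length. The second result spreads an arbitrary weight over such a set at a controlled cost in energy.

\begin{lemma}[Spreading a weight]\label{lem:spread}
Let $d\ge3$, and let $w\ge0$ be bounded, with $\mu:=\int w^2>0$. Let $0\le U\le1$ and $\|U\|_{H^1}\le\varrho$. There is a Lipschitz function $y\colon\T^d\to[0,1]$ such that $y_\#(w^2dx)$ has a density $m$ and
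\[
\|U\nabla y\|_2\le C_d\varrho,\qquad\int w|\nabla y|\ge\tfrac12\varrho\sqrt\mu,\qquad\int_0^1m^2\,dt\le C_d\mu^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Replacing $w$ by $\delta w$, we take $\delta=1$. By compactness and the triangle inequality, there is a point $x_0$ such that $\|w\one_{B(x_0,r)}\|_\cZ=\infty$ for every $r>0$. Fix $\bar x\ne x_0$, $\eps\in(0,1)$ and $R<\frac14$ with $2R<\dist(\bar x,x_0)$. Choose $r$ so small that $B(x_0,2r)$ and $B(\bar x,2R)$ have disjoint closures and $|B_{2r}|\le\eps|B_R|$.

Let $K$ be large. By monotone convergence, there are $N\ge1$ and a bounded weight $0\le\bar w\le w\one_{B(x_0,r)}$ such that
\begin{equation}\label{eq:large}
\sum_{k<N}\alpha_k(\bar w)\ge KN .
\end{equation}
Put $\omega=\bar w^2dx$. Below, the constants $c,C$ may depend on $d,r,R,\eps$, but not on $K$, $N$ or $\bar w$.

\emph{Step 1: nested layers.} For $0\le k<N$ there is a Lipschitz function $\chi_k\colon\T^d\to[0,1]$, supported in $B(x_0,2r)$, with
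\[
\|\chi_k\|_{H^1}^2\le C2^{-k},\qquad\omega\{\chi_k=1\}\ge\tfrac14\,2^{-k}\alpha_k(\bar w)^2 .
\]
To obtain it, take a nearly extremal set for $\alpha_k(\bar w)$ and a smooth approximation $\varphi$ of a nearly extremal function for its capacity. Then multiply $\min(1,2\varphi_+)$ by a fixed cutoff equal to $1$ on $B(x_0,r)$. With $\lambda=2^{1/4}$, define
\[
u_0:=\log_\lambda\max\big(1,\ \max_{k<N}\lambda^{k+1}\chi_k\big).
\]
Then $0\le u_0\le N$, and $u_0\ge k+1$ on $\{\chi_k=1\}$. On $\{u_0>k\}$ the maximum is attained at an index $j\ge k$. By Lemma~\ref{lem:basic}(ii), for all integers $k\ge0$,
\begin{equation}\label{eq:u0}
\|(u_0-k)_+\|_{H^1}^2\le C\lambda^{-2k}\sum_{j\ge k}\lambda^{2j}2^{-j}\le C2^{-k}.
\end{equation}

For $1\le k\le N$, let $L_k=\{k\le u_0<k+1\}$ and $\mu_k=\omega(L_k)$. We have $\alpha_k(\bar w)\le2\cdot2^{k/2}\sum_{j>k}\sqrt{\mu_j}$ for $0\le k<N$. Sum over $k$ and use \eqref{eq:large}. We find a set $I\subset\{1,\dots,N\}$, contained in one residue class modulo $3$, such that $\mu_k>0$ for $k\in I$ and
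\begin{equation}\label{eq:sum}
\sum_{k\in I}2^{k/2}\sqrt{\mu_k}\ge cKN .
\end{equation}

\emph{Step 2: spreading within each layer.} Put $U_k=\big(1-\dist(u_0,[k,k+1])\big)_+$ for $k\in I$. The sets $\{U_k>0\}$ are disjoint, and \eqref{eq:u0} gives $\|U_k\|_{H^1}\le\varrho_k:=C2^{-k/2}$. Let $y_k$ be given by Lemma~\ref{lem:spread} for $\bar w\one_{L_k}$, $U_k$ and $\varrho_k$. Define
\[
u_1:=u_0+\sum_{k\in I}U_k\,(k+y_k-u_0).
\]
This function is Lipschitz and vanishes outside $B(x_0,2r)$. It equals $k+y_k$ on $L_k$ for $k\in I$, and
\[
0\le u_1\le T:=N+1,\qquad|u_1-u_0|\le2,\qquad|\nabla u_1|\le3|\nabla u_0|+\sum_{k\in I}U_k|\nabla y_k| .
\]
On $\{u_1>k\}$ only the $U_j$ with $j>k-4$ can be non-zero. Hence \eqref{eq:u0} and \eqref{eq:isocap} give, for $k,t\ge0$,
\begin{equation}\label{eq:u1}
\int_{\{u_1>k\}}|\nabla u_1|^2\le C2^{-k},\qquad|\{u_1>t\}|\le\min\big(\eps|B_R|,\ C2^{-td/(d-2)}\big).
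\end{equation}

\emph{Step 3: a peak at $\bar x$.} For a constant $k_1\ge1$, let
\[
h(s)=k_1(2-s/R)_+\quad(s\ge R),\qquad h(s)=k_1+(d-2)\log_2(R/s)\quad(0<s<R),
\]
and put $u_2(x)=\min\big(T,h(|x-\bar x|)\big)$. For $0\le t<T$,
\[
|\{u_2>t\}|\ge|B_R|\min\big(1,2^{-(t-k_1)d/(d-2)}\big)\ge c\,2^{-3N}.
\]
By \eqref{eq:u1} we can fix $k_1$, independently of $K$, $N$ and $\bar w$, so that
\begin{equation}\label{eq:vol}
|\{u_1>t\}|\le\eps|\{u_2>t\}|,\qquad0\le t<T .
\end{equation}
Direct integration gives $\int_{\{u_2>k\}}|\nabla u_2|^2\le C2^{-k}$. Now set
\[
u:=u_1+u_2,\qquad\eta:=\bar w\,\frac{\nabla u}{|\nabla u|},
\]
with $\eta=0$ where $\nabla u=0$. Then $\eta$ is bounded, $|\eta|\le w$, and Proposition~\ref{prop:avg} applies. In \eqref{eq:API} we have $\Pi\ge0$ and $\int_k^{k+1}A\le C2^{-k}$.

\emph{Step 4: the gain across one layer.} Fix $k\in I$. Let $\Pi_k$ and $m_k$ be the densities of the images under $u$ of $\one_{L_k}\bar w|\nabla u|\,dx$ and $\one_{L_k}\bar w^2dx$. Both are supported in $[k,k+1]$. Since $u=k+y_k$ on $L_k$, Lemma~\ref{lem:spread} gives
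\[
\int_k^{k+1}\Pi_k\ge c\,2^{-k/2}\sqrt{\mu_k},\qquad\int_k^{k+1}m_k^2\le C\mu_k^2 .
\]
We have $\Pi_k\le\Pi$, and $\Pi_k^2\le m_kA$ a.e.\ by the Cauchy--Schwarz inequality. Therefore $\Pi_k\le(\Pi/A)^{1/5}m_k^{2/5}A^{3/5}$. H\"older's inequality on $[k,k+1]$ yields
\[
\int_k^{k+1}\frac\Pi A\ \ge\ c\,\frac{(2^{-k/2}\sqrt{\mu_k})^5}{\mu_k^2\,2^{-3k}}=c\,2^{k/2}\sqrt{\mu_k}.
\]
By \eqref{eq:sum}, the non-decreasing function $G$ satisfies $G(0)=1$ and $G(T)\ge e^{cKN}$.

\emph{Step 5: conclusion.} For $i=1,2$, put
\[
Z_i:=\int(G(u_i)-1)=\int_0^TG'(t)\,|\{u_i>t\}|\,dt .
\]
Then $\int G(u)=1+Z_1+Z_2$, and $Z_1\le\eps Z_2$ by \eqref{eq:vol}. Moreover $Z_2\ge c\,2^{-3N}(e^{cKN}-1)$, which exceeds $1/\eps$ for large $K$, whatever the value of $N\ge1$. The probability density proportional to $G(u)$ then gives mass at most $2\eps$ to the complement of $B(\bar x,2R)$. By Proposition~\ref{prop:avg},
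\[
\sup_v\int\phi f_{v+\eta}\ge\inf_{B(\bar x,2R)}\phi-4\eps\|\phi\|_\infty .
\]
Since $\eps$ and $R$ are arbitrarily small and $\bar x\ne x_0$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:converse} is false for $d=2$. There, \eqref{eq:level} with $t=2$ and Trudinger's inequality bound $\|f_{v+\delta\eta}\|_2$ in terms of $\delta\|w\|_2$, which excludes concentration for every $w\in L^2$. But $L^2\not\subset\cZ$, since membership of $\cZ$ forces the decay rate $\|w\|_{L^2(B_r)}\le C\cp(B_r)^{1/4}$. For $d\le2$ we claim only that the capacity condition is sufficient.
\end{remark}

\appendix

\section{Averaging and spreading}\label{app}

\subsection{Densities that are constant on prescribed sets}
Fix a bounded field $\eta$ and a continuous $\phi$, and let $\Lambda:=\sup_v\int\phi f_{v+\eta}$. By Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:solve}, $\|f_{v+\eta}\|_{H^1}\le C_\eta$ for all smooth divergence-free $v$. Let $\cK$ be the set of probability densities $g$ with $\|g\|_{H^1}\le C_\eta$. It is convex and weakly compact in $H^1$. For Lipschitz $z$, put
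\[
\cJ(g,z):=\int\phi g+\int\big(g\eta-\tfrac12\nabla g\big)\cdot\nabla z,\qquad\cK(z):=\{g\in\cK:\cJ(g,z)\le\Lambda\}.
\]
If $z_n\to z$ in $H^1$ and $g_n\in\cK(z_n)$, then a subsequence of $g_n$ converges, weakly in $H^1$ and strongly in $L^2$, to an element of $\cK(z)$. We call such an element a \emph{limit} of the $g_n$.

We use the minimax theorem in the following form \cite{Sion}. Let $\cK'$ be convex and weakly compact, and let $Y$ be a vector space. If $\Psi\colon\cK'\times Y\to\R$ is affine in each variable and weakly continuous in the first, then $\min_{\cK'}\sup_Y\Psi=\sup_Y\min_{\cK'}\Psi$.

\begin{lemma}\label{lem:plateau}
Let $d\ge3$. Let $z$ be Lipschitz and constant on each of the disjoint open sets $\Omega_1,\dots,\Omega_m$, which need not be connected. Then some $g\in\cK(z)$ is a.e.\ constant on each $\Omega_i$.
\end{lemma}

\begin{proof}
\emph{Step 1: for every Lipschitz $z$, some $g\in\cK(z)$ satisfies $\partial_ig\,\partial_jz=\partial_jg\,\partial_iz$ a.e., for all $i,j$.} For each $v$, the stationary equation gives
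\[
\cJ(f_{v+\eta},z)+\int f_{v+\eta}\,v\cdot\nabla z=\int\phi f_{v+\eta}\le\Lambda .
\]
By the minimax theorem, a single $g\in\cK$ satisfies $\cJ(g,z)+\int g\,v\cdot\nabla z\le\Lambda$ for all $v$. As the fields $v$ form a vector space, $g\in\cK(z)$ and $\int g\,v\cdot\nabla z=0$ for all $v$. Take $v=\partial_j\varphi\,e_i-\partial_i\varphi\,e_j$ with $\varphi$ smooth, and integrate by parts. This gives $\int\varphi\,(\partial_ig\,\partial_jz-\partial_jg\,\partial_iz)=0$.

\emph{Step 2: if $z$ is locally constant on an open set $\Omega$, some $g\in\cK(z)$ has $\nabla g=0$ on $\Omega$.} Since $d\ge3$, the circles
\[
\{x:\ x_i=j/(d+1)\text{ for all }i\ne j\},\qquad j=1,\dots,d,
\]
are disjoint. Choose smooth functions $\vartheta_j\ge0$ with integral $1$, independent of $x_j$, and supported in thin disjoint tubes around these circles. Choose a smooth periodic $\psi$ with $\nabla\psi=e_{j+1}$ on $\supp\vartheta_j$, where indices are taken modulo $d$.

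Apply Step~1 to $z_n(x)=z(x)+n^{-2}\psi(nx)$, which tends to $z$ in $H^1$. The resulting $g_n$ satisfies $\vartheta_j(nx)\,\partial_jg_n=0$ a.e.\ on $\Omega$. Hence, for $\varphi\in C_c^\infty(\Omega)$,
\[
\int\vartheta_j(nx)\,g_n\,\partial_j\varphi=0 .
\]
Since $\vartheta_j(n\,\cdot)\to1$ weakly in $L^2$, any limit $g$ of the $g_n$ satisfies $\int g\,\partial_j\varphi=0$.

\emph{Step 3: joining the components.} By exhaustion and passage to a limit, we may assume that each $\Omega_i$ has finitely many components. As $d\ge3$, there are pairwise disjoint polygonal paths $\Gamma_i$ such that $\Gamma_i$ meets every component of $\Omega_i$. A segment has codimension at least two. So there are Lipschitz functions $0\le\chi_{i,n}\le1$, equal to $1$ near $\Gamma_i$ and supported within distance $1/n$ of it, with $\chi_{i,n}\to0$ in $H^1$. Let $c_i$ be the value of $z$ on $\Omega_i$. Then
\[
z_n:=z+\sum_i\chi_{i,n}(c_i-z)\to z\quad\text{in }H^1 .
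\]
For large $n$, we have $z_n=c_i$ on the open set
\[
O_{i,n}:=\operatorname{int}\{\chi_{i,n}=1\}\cup\Big(\Omega_i\setminus\bigcup_{j\ne i}\supp\chi_{j,n}\Big).
\]
Step~2 gives $g_n\in\cK(z_n)$ which is constant on each component of each $O_{i,n}$. Let $g$ be a limit of the $g_n$.

Put $\Omega_i'=\Omega_i\setminus\bigcup_{j\ne i}\Gamma_j$. Removing finitely many segments does not disconnect a domain of dimension at least three. Any two closed balls in $\Omega_i'$ are thus joined by a path in $\Omega_i'\cup\Gamma_i$. For large $n$, the balls and the path lie in $O_{i,n}$. So $g$ equals the same constant on both balls, and it is a.e.\ constant on $\Omega_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:avg}}
For $g\in H^1$, let $\hat g(t)$ be the mean of $g$ over the sphere $|x-\bar x|=h^{-1}(t)$. The map $g\mapsto\hat g$ is linear and bounded from $H^1(\T^d)$ to $H^1(0,T)$. The latter space embeds in $C^{1/2}([0,T])$, and compactly in $C([0,T])$. Hence
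\[
\cK_u:=\{g\in\cK:\ g=\hat g(u)\text{ a.e.}\}
\]
is convex and weakly compact. The annulus also shows that $A\ge c>0$ a.e.\ on $(0,T)$, so that $\Pi/A$ is integrable.

\emph{Step 1: for every smooth $H\colon[0,T]\to\R$, the set $\cK_u\cap\cK(H(u))$ is non-empty.} Given $n$, choose $0=t_0<\dots<t_m=T$ such that $t_i-t_{i-1}\le1/n$ and the sets $D_i=\{t_{i-1}<u<t_i\}$ have measure at most $1/n$. Choose disjoint open intervals $I_i\ni t_i$ of total length at most $1/n$. Define $H_n$ by $H_n(0)=H(0)$, with $H_n'=0$ on these intervals and $H_n'=H'$ elsewhere. Since $A$ is integrable, $H_n(u)\to H(u)$ in $H^1$. By Lemma~\ref{lem:plateau}, there is $g_n\in\cK(H_n(u))$ which is constant on each $u^{-1}(I_i)$. That constant is necessarily $\hat g_n(t_i)$.

Let $q_i$ be equal to $g_n$ on $D_i$, to $\hat g_n(t_{i-1})$ on $\{u\le t_{i-1}\}$, and to $\hat g_n(t_i)$ on $\{u\ge t_i\}$. Near each point, $q_i$ coincides with $g_n$ or with a constant. So $q_i\in H^1$ and $\nabla q_i=\one_{D_i}\nabla g_n$. Write $\bar q_i=\int q_i$. The H\"older and Sobolev--Poincar\'e inequalities give
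\[
\|g_n-\bar q_i\|_{L^2(D_i)}\le|D_i|^{1/d}\|q_i-\bar q_i\|_{2d/(d-2)}\le Cn^{-1/d}\|\nabla g_n\|_{L^2(D_i)} .
\]
The $\hat g_n$ are bounded in $C^{1/2}$, and $\int_{D_i}g_n\le Cn^{-1/2}$. Hence $|\bar q_i-\hat g_n(t)|\le Cn^{-1/2}$ for $t\in[t_{i-1},t_i]$. Outside the sets $D_i$ we have $g_n=\hat g_n(u)$. Summing squares over $i$, we obtain $\|g_n-\hat g_n(u)\|_2\to0$. Any limit of the $g_n$ therefore lies in $\cK_u\cap\cK(H(u))$.

\emph{Step 2: the averaged equation.} Apply the minimax theorem to $(g,H)\mapsto\cJ(g,H(u))$ on $\cK_u$. By Step~1, there is $g\in\cK_u$ with $\cJ(g,H(u))\le\Lambda$ for all smooth $H$. Consequently $\int\phi g\le\Lambda$, and
\[
\int H'(u)\big(g\eta-\tfrac12\nabla g\big)\cdot\nabla u=0\qquad\text{for all smooth }H .
\]
By the coarea formula, the preimage under $u$ of a null set meets $\{\nabla u\ne0\}$ in a null set. So $\nabla g=\hat g'(u)\nabla u$ a.e.\ on $\{\nabla u\ne0\}$, and the last identity reads
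\[
\int_0^TH'\big(\hat g\,\Pi-\tfrac12\hat g'A\big)\,dt=0 .
\]
Thus $\hat g'=2\hat g\,\Pi/A$, and $\hat g$ is a multiple of $G$. Since $\int g=1$, we have $g=G(u)/\int G(u)$. The inequality $\int\phi g\le\Lambda$ is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}
By homogeneity we take $\mu=1$, so that $\omega=w^2dx$ is a probability measure. For a dyadic cube $Q\subset\T^d$ of side $\ell(Q)$, define $a_Q\ge0$ and $\varphi_Q$ by
\[
a_Q^2:=\omega(Q)^{3/2}-\sum_{Q'\text{ child of }Q}\omega(Q')^{3/2},\qquad\varphi_Q(x):=\Big(1-\frac{\dist(x,Q)}{\ell(Q)}\Big)_+ .
\]
By telescoping, $\sum_Qa_Q^2\le1$. The function $\varphi_Q$ equals $1$ on $\overline Q$, vanishes outside the concentric cube $3Q$, and satisfies $\|\nabla\varphi_Q\|_d\le C_d$. The map $\Phi(x):=(a_Q\varphi_Q(x))_Q$ is continuous from $\T^d$ to $\ell^2$.

\emph{Step 1: a closed set $S$ with $\omega(S)=s>0$ satisfies $\operatorname{diam}\Phi(S)\ge c_ds^{3/4}$.} Let $Q_0$ be a dyadic cube of least side such that $\omega(S\cap Q_0)\ge6^{-d}s$. The set $3Q_0$ is a union of at most $6^d$ dyadic cubes of half that side. Hence $\omega(S\cap3Q_0)<s$, and there is a point $x'\in S\setminus3Q_0$.

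Recursively, let $Q_{i+1}$ be a child of $Q_i$ for which $\omega(S\cap Q_{i+1})$ is largest. The numbers $s_i=\omega(S\cap Q_i)$ are positive and tend to $0$, and the closures of the $Q_i$ shrink to a point $x\in S$. The expression $(\sum t_j)^{3/2}-\sum t_j^{3/2}$ is non-decreasing in each $t_j\ge0$. Therefore
\[
a_{Q_i}^2\ge s_i^{3/2}-s_i\,s_{i+1}^{1/2}\ge\tfrac13\big(s_i^{3/2}-s_{i+1}^{3/2}\big).
\]
As $\varphi_{Q_i}(x)=1$ and $\varphi_{Q_i}(x')=0$ for all $i$, we obtain $|\Phi(x)-\Phi(x')|^2\ge\frac13s_0^{3/2}$. This proves the step.

Applied to $S=\{x':|\Phi(x')-\Phi(x)|\le t\}$, the step gives $\omega(S)\le C_dt^{4/3}$ for all $x$ and $t$. It follows that
\begin{equation}\label{eq:energy}
\iint\frac{d\omega(x)\,d\omega(x')}{|\Phi(x)-\Phi(x')|}\le C_d .
\end{equation}

\emph{Step 2: a random function.} There is a smooth $\psi_0$ with $\|\nabla\psi_0\|_2\le\varrho$ and $\int w|\nabla\psi_0|\ge\varrho/2$. Indeed, take $\psi_0=\varrho\,\tilde w\sin(2\pi nx_1)/(2\pi n)$, where $\tilde w\ge0$ is smooth and close to $w$ in $L^2$. As $n\to\infty$, the two quantities tend to $\varrho\|\tilde w\|_2/\sqrt2$ and $\frac2\pi\varrho\int w\tilde w$.

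Let $\xi_Q$ be independent standard Gaussian variables, and put
\[
\psi:=\psi_0+\sum_Q\xi_Qa_Q\varphi_Q .
\]
We have $a_Q\le\|w\|_\infty^{3/2}\ell(Q)^{3d/4}$, with $3d/4>1$. In generation $j$, the supports of the $\varphi_Q$ have bounded overlap and $\mathbb E\max|\xi_Q|\le C_d\sqrt{j+1}$. The series thus converges almost surely in the Lipschitz norm. By the H\"older and Sobolev inequalities,
\[
\mathbb E\|U\nabla\psi\|_2^2\le\varrho^2+\sum_Qa_Q^2\|U\|_{2d/(d-2)}^2\|\nabla\varphi_Q\|_d^2\le C_d\varrho^2 .
\]
The difference $\psi(x)-\psi(x')$ is Gaussian with variance $|\Phi(x)-\Phi(x')|^2$. By \eqref{eq:energy},
\[
\mathbb E\sum_{j\in\Z}\Big|\int e^{i\pi j\psi}d\omega\Big|^2\le\iint\sum_{j\in\Z}e^{-\pi^2j^2|\Phi(x)-\Phi(x')|^2/2}\,d\omega(x)\,d\omega(x')\le C_d .
\]
Finally, the symmetry $\xi\mapsto-\xi$ and the triangle inequality show that $\int w|\nabla\psi|\ge\int w|\nabla\psi_0|$ with probability at least $\frac12$.

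By Markov's inequality, some realisation satisfies this last inequality and also the two preceding bounds, without expectations and with larger constants. By Parseval's identity, the image of $\omega$ under $\psi$ modulo $2$ then has a density of $L^2$ norm at most $C_d$. The function $y=\dist(\psi,2\Z)$ satisfies $|\nabla y|=|\nabla\psi|$ a.e., and has the required properties. \qed

\end{document}
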